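\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\capa}{cap}

\title{How far can a Pigou-Dalton transfer travel?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Pigou-Dalton principle approves of infinitely many simultaneous transfers from rich to poor generations. We determine which restrictions on the pairing of generations make it compatible with anonymity and strong Pareto on $X=Y^\N$, where $Y\subset\R$ is bounded below and contains an interval. For any class of pairings closed under deleting pairs, a social welfare order satisfying the three axioms exists if and only if simple random walk is recurrent on every graph formed by finitely many of the pairings. If generation $n$ may be paired with any of the next $r(n)$ generations, with $r$ nondecreasing, the condition is $\sum_n r(n)^{-2}=\infty$. When this series converges, the transfer principle alone produces a strict cycle of length three. For $Y=[0,1]$ and transfers of positive long-run mean size, the principle is consistent exactly when $\liminf r(n)/n=0$, and an extended Gini index then satisfies it.

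\noindent\emph{Keywords:} Anonymity, Extended Gini index, Generalized Pigou-Dalton transfer principle, Recurrence, Social welfare order.

\noindent\emph{Journal of Economic Literature} Classification Numbers: C65, D63, D71.
\end{abstract}

\section{Introduction}\label{s1}

The Pigou-Dalton transfer principle says that society gains when a richer person gives to a poorer one without reversing their ranks. On infinite utility streams it is compatible with anonymity and the strong Pareto axiom (\citealp{bss}). However, it ranks only streams that differ in finitely many generations, so it is silent about any permanent policy of redistribution.

\citet{sakai} considered simultaneous transfers between consecutive generations. \citet{dla} allowed them along an arbitrary pairing of the generations, which gives the \emph{generalized} Pigou-Dalton principle. They showed that it can be satisfied when the utility domain $Y$ is well-ordered. They also found that such unrestricted principles can be inconsistent. In particular, no social welfare relation on $[0,1]^\N$ satisfies their generalized equity axiom.\footnote{The recent constructions of Paretian orders in \citet{dlc} also assume that $Y$ is well-ordered, and they concern single transfers.}

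\citet{dlb} then proposed restricting the pairings, so that partners cannot be arbitrarily far apart. When pairs stay within blocks of a fixed length and $Y$ is finite, they proved that an extended Gini index responds strictly to every redistribution involving a positive fraction of the generations.

This raises the question of which restrictions on the pairings are really needed. The corresponding question for anonymity, about the permutations compatible with the Pareto axiom, was settled by \citet{mb}. We settle it for transfers on every domain that is bounded below and contains an interval, such as $[0,1]$ or $[0,\infty)$.

Theorem \ref{T1} covers every class of pairings closed under deleting pairs. The transfer principle for the class is compatible with anonymity and strong Pareto if and only if every finite union of its pairings is a recurrent graph.

Theorem \ref{T2} treats a nondecreasing bound $r(n)$ on the distance from generation $n$ to a later partner. The criterion becomes $\sum r(n)^{-2}=\infty$. Thus transfers can travel $\sqrt{n\log n}$ periods, but not $\sqrt n\,\log n$ periods. Beyond this threshold, three rounds of progressive transfers, each involving every generation, can return society to the stream from which it started.

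Theorem \ref{T3} concerns real-valued representation on $[0,1]^\N$, for redistributions of positive long-run mean size. The extended Gini index respects all of them whenever $r(n)/n\to0$. Moreover, for every nondecreasing $r$, if any social welfare relation respects them, then so does a Gini index computed along suitable horizons.

Several ideas in the proofs are borrowed from the potential theory of networks. These are the cut-off estimates associated with \citet{nw}, the flow criterion for transience of \citet{lyons}, and the extremal lengths of \citet{duffin} and \citet{schramm}. The argument for Theorem \ref{T3} is in the spirit of the link between Ponzi schemes and non-amenability in \citet{bw}. Our series conditions resemble the efficiency criteria of \citet{cass} and \citet{bs}. Those criteria test a given allocation by means of its prices, whereas ours test the consistency of an axiom.

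Section \ref{s2} fixes notation and Section \ref{s3} introduces the transfer principles. The theorems are stated and proved in Section \ref{s4}, and Section \ref{s5} concludes.

\section{Preliminaries}\label{s2}
\subsection{Notations and definitions}

Let $\N=\{1,2,\dots\}$ and $t_+=\max\{t,0\}$. The set of utility streams is $X=Y^\N$. Unless stated otherwise, \emph{$Y\subset\R$ is bounded below and contains a nondegenerate interval}. Our axioms are invariant under translation, so we take $Y\subset[0,\infty)$. We write $y\ge x$ if $y_n\ge x_n$ for all $n$, and $y>x$ if also $y\ne x$.

\subsubsection{Pairing functions and recurrence}

A \emph{pairing function}, or \emph{pairing}, is an involution $\alpha$ without fixed points on a set $\dom(\alpha)\subset\N$. We identify it with its set of disjoint pairs $\{n,\alpha(n)\}$. A class $\A$ of pairings is \emph{hereditary} if $\beta\subset\alpha\in\A$ implies $\beta\in\A$.

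Let $\Gamma(\alpha_1,\dots,\alpha_m)$ be the graph on $\N$ with edge set $\alpha_1\cup\dots\cup\alpha_m$. Its degrees are at most $m$. For such a graph, a finitely supported $\varphi:\N\to\R$, and a vertex $o$, put
\[
\E(\varphi)=\sum_{\text{edges }\{i,j\}}(\varphi(i)-\varphi(j))^2,
\qquad
\capa(o)=\inf\{\E(\varphi):\varphi\text{ finitely supported},\ \varphi(o)=1\}.
\]

\begin{definition}
The graph is \emph{recurrent} if $\capa(o)=0$ for every vertex $o$.
\end{definition}

Equivalently, simple random walk started at any non-isolated vertex returns to it with probability one (\citealp[Chapter 2]{lp}). The proofs of the theorems use only the definition.

\subsubsection{Social welfare relations}

A \emph{social welfare relation} (SWR) is a reflexive and transitive relation $\succsim$ on $X$, with symmetric part $\sim$ and strict part $\succ$. A complete SWR is a \emph{social welfare order} (SWO). A \emph{social welfare function} (SWF) is a map $W:X\to\R$, and it satisfies an axiom when the order it induces does.

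We use Szpilrajn's lemma in the following form (\citealp{hansson}): every SWR is contained in a SWO that preserves its strict part. All the axioms in this paper pass to such an extension.

\subsubsection{Anonymity and efficiency axioms}

\begin{definition}
(Anonymity, AN): If $y$ is obtained from $x$ by interchanging two coordinates, then $y\sim x$.
\end{definition}

\begin{definition}
(Monotonicity, M): If $y\ge x$, then $y\succsim x$.
\end{definition}

\begin{definition}
(Strong Pareto, SP): If $y>x$, then $y\succ x$.
\end{definition}

\section{Generalized Pigou-Dalton principles with restricted pairings}\label{s3}

For a nonempty pairing $\alpha$, write $x\to_\alpha y$ if $x$ and $y$ agree outside $\dom(\alpha)$ and each pair of $\alpha$ can be labelled $\{i,j\}$ so that
\[
x_i<y_i<y_j<x_j\qquad\text{and}\qquad x_i+x_j=y_i+y_j.
\]
We call this a \emph{round} of transfers along $\alpha$.

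\begin{definition}
(Generalized Pigou-Dalton for a class $\A$, $\A$-GPD): If $x\to_\alpha y$ and $\alpha\in\A$, then $y\succ x$.
\end{definition}

To see what can go wrong, allow $Y=\R$ for a moment and label the generations $0,1,-1,2,-2,\dots$. Give label $z$ the utility $-3z$. Let each even $z$ pay one unit to $z+1$, and then let each odd $z$ do the same. Both rounds are progressive and partners are at most two periods apart, yet the stream ends where it began. This scheme needs utilities that are unbounded below. On our domains a flow of payments can continue forever only by splitting into smaller and smaller streams, and the issue is whether the pairings leave room for this.

Let $r:\N\to\N$ be nondecreasing. A pairing has \emph{reach $r$} if all but finitely many of its pairs $i<j$ satisfy $j-i\le r(i)$. These pairings form a hereditary class $\Pi_r$.

\begin{definition}
Each of the following axioms requires $y\succ x$ whenever $x\to_\alpha y$, $\alpha\in\Pi_r$, and the stated condition holds.
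\begin{itemize}
\item (Generalized Pigou-Dalton, $r$-GPD): no further condition.
\item (Infinite Pigou-Dalton, $r$-IPD): $\dom(\alpha)$ is infinite.
\item (Asymptotic Pigou-Dalton, $r$-APD): $\dom(\alpha)$ has positive asymptotic density.
\item (Weak Pigou-Dalton, $r$-WPD): $\dom(\alpha)=\N$.
\item (Mean Pigou-Dalton, $r$-MPD): $\liminf_n\frac1n\sum_{i\le n}|y_i-x_i|>0$.
\end{itemize}
\end{definition}

The first four are the principles of \citet{dlb} restricted to $\Pi_r$, and
\[
r\text{-GPD}\ \Rightarrow\ r\text{-IPD}\ \Rightarrow\ r\text{-APD}\ \Rightarrow\ r\text{-WPD}.
\]

\begin{remark}\label{R1}
A \emph{fixed-step} pairing is one whose pairs lie within consecutive blocks of some common length. If $r$ is unbounded, then $\Pi_r$ contains every fixed-step pairing. On a finite domain the sizes of transfers are bounded away from zero, so there $r$-MPD implies $r$-APD.
\end{remark}

\section{Existence and representation of equitable social welfare relations}\label{s4}

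\subsection{Arbitrary classes of pairings}

\begin{theorem}\label{T1}
Let $Y$ be bounded below and contain a nondegenerate interval, and let $\A$ be a hereditary class of pairings. The following are equivalent.
\begin{enumerate}[(i)]
\item $\Gamma(\alpha_1,\dots,\alpha_m)$ is recurrent for every $m$ and all $\alpha_1,\dots,\alpha_m\in\A$.
\item There is a SWO on $X$ satisfying $\A$-GPD, AN and SP.
\item There is a SWR on $X$ satisfying $\A$-GPD and M.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. Put $u(t)=1-e^{-t}$ and, for finitely supported $\varphi$,
\[
V_\varphi(x)=\sum_n\varphi(n)^2u(x_n).
\]
If $x\to_\alpha y$, then $V_\varphi(y)-V_\varphi(x)$ is the sum, over the pairs of $\alpha$, of the contributions
\[
\Delta_{ij}(\varphi)=\varphi(i)^2\,[u(y_i)-u(x_i)]+\varphi(j)^2\,[u(y_j)-u(x_j)].
\]
A contribution can be negative when the payer has the larger weight. The first lemma shows that the loss is only of second order in the difference of the weights.

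\begin{lemma}\label{L1}
If $x\to_\alpha y$ and $\{i,j\}\in\alpha$, then $\Delta_{ij}(\varphi)\ge-(\varphi(i)-\varphi(j))^2$. If $\varphi(i)=\varphi(j)=1$, then $\Delta_{ij}(\varphi)>0$.
\end{lemma}

\begin{proof}
Let $i$ be the poorer generation and $\e$ the amount transferred. Put
\[
A=u(y_i)-u(x_i)=e^{-x_i}(1-e^{-\e}),\qquad B=u(x_j)-u(y_j)=e^{-y_j}(1-e^{-\e}).
\]
Since $y_j>y_i=x_i+\e$,
\[
\frac1B-\frac1A=\frac{e^{y_j}-e^{x_i}}{1-e^{-\e}}>e^{y_i}\ge1.
\]
In particular $A>B$, which is the second claim. With $p=\varphi(i)$ and $q=\varphi(j)$, the Cauchy-Schwarz inequality gives
\[
q^2=\big(p+(q-p)\big)^2\le\big(p^2A+(q-p)^2\big)\Big(\frac1A+1\Big)\le\frac{p^2A+(q-p)^2}{B}.
\]
Hence $p^2A-q^2B\ge-(p-q)^2$.
\end{proof}

A \emph{plan} consists of pairings $\beta_1,\dots,\beta_m$ together with a payer, a payee and a positive amount for each pair of each $\beta_k$. We call it \emph{feasible} if there are bounded functions $T\ge0$ and $h$ on the set of generations such that
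\begin{enumerate}[(a)]
\item the total paid by $n$ and the total received by $n$ are each at most $T(n)$;
\item $h(j)-h(i)\ge T(i)+T(j)$ whenever $i$ pays $j$.
\end{enumerate}

\begin{lemma}\label{L2}
For every feasible plan there are $\kappa>0$ and $x^0,\dots,x^m\in X$ with the following properties. The stream $x^k$ results from $x^{k-1}$ by making the payments of $\beta_k$, multiplied by $\kappa$, and $x^{k-1}\to_{\beta_k}x^k$ whenever $\beta_k$ is nonempty.
\end{lemma}

\begin{proof}
Let $c$ be an interior point of $Y$. Set $x^0_n=c-2\kappa h(n)$, and define $x^1,\dots,x^m$ by making the payments. By (a), $|x^k_n-x^0_n|\le\kappa T(n)$ for all $k$ and $n$. Since $T$ and $h$ are bounded, all these streams belong to $X$ when $\kappa$ is small. If $i$ pays $j$ in $\beta_k$, then (b) gives
\[
x^k_i-x^k_j\ge2\kappa\big(h(j)-h(i)\big)-\kappa\big(T(i)+T(j)\big)\ge\kappa\big(T(i)+T(j)\big)>0.
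\]
So the payer is still strictly richer after the payment.
\end{proof}

A graph that is not recurrent carries a flow from one vertex to infinity. We need such a flow to satisfy (b) with a bounded $h$. We obtain one by minimizing congestion at the vertices.

\begin{lemma}\label{L3}
Let a graph on $\N$ have degrees at most $m$, and suppose $\capa(o)>0$. Then there are numbers $\theta(i,j)\ge0$, indexed by ordered pairs of adjacent vertices, and bounded functions $T\ge0$ and $h$ such that
\begin{gather}
\sum_j\theta(n,j)=T(n),\qquad\sum_j\theta(j,n)=T(n)-\mathbf 1_{\{n=o\}}\qquad\text{for every }n,\label{flow}\\
h(j)-h(i)=T(i)+T(j)\qquad\text{whenever }\theta(i,j)>0.\label{slope}
\end{gather}
\end{lemma}

\begin{proof}
The component of $o$ is infinite, since otherwise its indicator would show that $\capa(o)=0$. Fix $R\in\N$. Let $\Omega$ be the set of self-avoiding paths from $o$ that stop on first reaching graph distance $R$ from $o$. This set is finite and nonempty.

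For a probability distribution $\mu$ on $\Omega$, let $T(n)$ be the probability that the path visits $n$, and let $\theta(i,j)$ be the probability that it steps from $i$ to $j$. Then \eqref{flow} holds at every vertex whose distance from $o$ is not $R$. Choose $\mu$ to minimize
\[
Q=\sum_nT(n)^2.
\]
Note that $Q\ge T(o)^2=1$.

Define the length $\ell$ of a walk as the sum of $T$ over its vertices, counted with multiplicity. For $\omega\in\Omega$, the derivative of $Q$ along $(1-t)\mu+t\delta_\omega$ at $t=0$ is $2(\ell(\omega)-Q)$. Hence $\ell(\omega)\ge Q$. Since $\sum_\omega\mu(\omega)\ell(\omega)=Q$, every path of positive probability has length exactly $Q$. Any walk from $o$ that reaches distance $R$ has length at least $Q$, because stopping it there and erasing its loops gives a member of $\Omega$.

Put
\[
D(n)=\min\big\{Q,\ \inf\{\ell(\omega):\omega\text{ is a walk from }o\text{ to }n\}\big\},
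\]
with $\inf\emptyset=\infty$. If $n$ lies on a path of positive probability, then $D(n)$ is the length of the initial segment of that path ending at $n$. Indeed, a shorter walk to $n$, followed by the rest of the path, would reach distance $R$ with length less than $Q$. Thus $\theta(i,j)>0$ implies $D(j)=D(i)+T(j)$, and $h=2D-T$ satisfies \eqref{slope}.

We next bound $Q$ independently of $R$. The function $Q-D$ is supported on the vertices at distance less than $R$ from $o$, and it equals $Q-1$ at $o$. For adjacent $i,j$ we have $|D(i)-D(j)|\le\max\{T(i),T(j)\}$. Therefore
\[
\capa(o)\,(Q-1)^2\le\E(Q-D)\le\sum_{\text{edges }\{i,j\}}\big(T(i)^2+T(j)^2\big)\le mQ.
\]
It follows that $Q\le2+m/\capa(o)$.

So $\theta$, $T$ and $h$ are bounded uniformly in $R$. Let $R\to\infty$ along a subsequence on which they all converge pointwise. The sums in \eqref{flow} are finite, so \eqref{flow} holds in the limit at every vertex. If the limit of $\theta(i,j)$ is positive, then $\theta(i,j)>0$ for all large $R$ in the subsequence. Hence \eqref{slope} also holds in the limit.
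\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
(i)$\Rightarrow$(ii). A \emph{move} is an interchange of two coordinates, a passage from $x$ to some $y>x$, or a round along a pairing in $\A$. Moves of the last two kinds are \emph{strict}. Let $y\succsim x$ if $y$ can be reached from $x$ by finitely many moves, possibly none. This is a SWR satisfying AN. It satisfies SP and $\A$-GPD provided that no closed chain of moves contains a strict move, and Szpilrajn's lemma then gives (ii).

Suppose that a closed chain contains a strict move. Let $\alpha_1,\dots,\alpha_m$, with $m\ge0$, be the pairings of its rounds, and compute $\E$ in $\Gamma(\alpha_1,\dots,\alpha_m)$. Choose a finite set $F$ containing every coordinate that is interchanged in the chain. Include in $F$ also either a coordinate raised by one of the Pareto moves, or both members of a pair in one of the rounds.

Fix $\delta>0$. By (i), for each $o\in F$ there is a finitely supported $\varphi_o$ with $\varphi_o(o)=1$ and $\E(\varphi_o)<\delta/|F|$. Truncation does not increase $\E$, so we may assume $0\le\varphi_o\le1$. Then $\varphi=\max_{o\in F}\varphi_o$ equals $1$ on $F$, and $\E(\varphi)\le\sum_{o\in F}\E(\varphi_o)<\delta$.

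Follow $V_\varphi$ around the chain. Interchanges leave it unchanged, and Pareto moves lower none of its terms. The chosen coordinate or pair contributes a number $\gamma>0$ that does not depend on $\delta$. By Lemma \ref{L1}, the other pairs of each round contribute at least $-\E(\varphi)$ in total. The chain is closed, so $0\ge\gamma-m\delta$. This fails for small $\delta$.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Suppose $\capa(o)>0$ in $\Gamma(\alpha_1,\dots,\alpha_m)$, where $\alpha_1,\dots,\alpha_m\in\A$. Take $\theta,T,h$ from Lemma \ref{L3}. If $\theta(i,j)>0$, then $T(i)>0$ and so $h(j)>h(i)$. Thus no edge carries flow in both directions.

Assign each edge that carries flow to one $\alpha_k$ containing it, and let $\beta_k\subset\alpha_k$ consist of the edges assigned to $\alpha_k$. By heredity $\beta_k\in\A$, and by \eqref{flow} some $\beta_k$ is nonempty. Letting $i$ pay $\theta(i,j)$ to $j$ defines a feasible plan. Lemma \ref{L2}, $\A$-GPD and transitivity give $x^m\succ x^0$.

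By \eqref{flow}, however, $x^m$ agrees with $x^0$ except that generation $o$ has lost $\kappa$. So M gives $x^0\succsim x^m$, a contradiction.
\end{proof}

\begin{remark}\label{R2}
Finitely many fixed-step pairings form a graph with finite components, so the fixed-step class satisfies (i). So does the class of all subsets of any two given pairings, however distant the partners, since graphs of degree at most two are recurrent. In particular, there is no cycle of two rounds on our domains. If the population is placed on $\Z^d$ and transfers are allowed between neighbours, then by P\'olya's recurrence theorem (i) holds exactly when $d\le2$.
\end{remark}

The order in (ii) cannot be replaced by a SWF or by an explicitly described SWO. The axioms AN and SP already exclude both (\citealp{bm}; \citealp{zame}; \citealp{lauwers}).

\subsection{The square-root threshold}

For the classes $\Pi_r$ both halves of Theorem \ref{T1} can be strengthened. The positive half comes with an explicit, though incomplete, welfare criterion. The negative half needs no efficiency axiom and uses only $r$-WPD.

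\begin{theorem}\label{T2}
Let $Y$ be bounded below and contain a nondegenerate interval, and let $r:\N\to\N$ be nondecreasing.
\begin{enumerate}[(i)]
\item Suppose $\sum_nr(n)^{-2}=\infty$. Put $S(n)=\sum_{i<n}r(i)^{-2}$. Then
\begin{equation}\label{crit}
y\succsim x\iff\liminf_{K\to\infty}\ \sum_n\Big(1-\frac{S(n)}K\Big)_+^2\big(e^{-x_n}-e^{-y_n}\big)\ge0
\end{equation}
defines a SWR satisfying $r$-GPD, AN and SP. Hence some SWO satisfies these axioms.
\item Suppose $\sum_nr(n)^{-2}<\infty$. Then there are $x,y,z\in X$ and $\alpha_1,\alpha_2,\alpha_3\in\Pi_r$, each with domain $\N$, such that
\[
x\to_{\alpha_1}y\to_{\alpha_2}z\to_{\alpha_3}x.
\]
\end{enumerate}
Consequently, each of $r$-GPD, $r$-IPD, $r$-APD and $r$-WPD is satisfied by some SWR if and only if $\sum_nr(n)^{-2}=\infty$.
\end{theorem}

The cycle comes from the following construction. Consider a sequence $(w_k)_{k\ge0}$ with
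\begin{equation}\label{widths}
w_0=2,\qquad w_{k+1}\in\{w_k,2w_k\},\qquad\sum_k\frac1{w_k}<\infty.
\end{equation}
Call $k$ \emph{branching} if $w_{k+1}=2w_k$. \emph{Layers} for this sequence are disjoint sets of generations $L_0,L_1,\dots$ such that $|L_k|=w_k$ if $k$ is branching, and $|L_k|=2w_k$ otherwise.

\begin{lemma}\label{L4}
Given \eqref{widths} and layers $L_k$, there is a feasible plan with three pairings, each with domain $\bigcup_kL_k$, in which every generation receives as much as it pays. Partners lie in the same layer or in consecutive layers. Every payment involving a member of $L_0$ is at least $1/4$.
\end{lemma}

\begin{proof}
Divide $L_k$ into $w_k$ units, each having an \emph{entry} and an \emph{exit}.
\begin{itemize}
\item If $k$ is branching, a unit is a single generation, which is both entry and exit. Two links lead from it to the next layer.
\item Otherwise, a unit consists of two generations, the entry and the exit. They are joined by two parallel links, each of size $1/(2w_k)$. One link leads from the exit to the next layer.
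\end{itemize}
In both cases $w_{k+1}$ links lead from $L_k$ to $L_{k+1}$. Give each of them size $1/w_{k+1}$, and attach them bijectively to the entries of $L_{k+1}$. Finally, join the two entries of $L_0$ by a central link of size $1/2$.

Every generation now has three links. Call a link at a generation \emph{inward} if it is the central link or leads towards it, and \emph{outward} otherwise. For $n\in L_k$, the inward links have total size $T(n):=1/w_k$, and so do the outward links.

Give the central link one of three colours. Working outwards, give the outward links of each generation the colours not used by its inward links, one each. Every generation then meets each colour exactly once. The colour classes are our three pairings.

Removing the central link leaves two halves, which we call rich and poor. Each link carries a payment equal to its size. Payments go inwards in the rich half, from rich to poor across the central link, and outwards in the poor half. Thus $n$ pays $T(n)$ and receives $T(n)$.

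Let $D(n)$ be the sum of $T$ along the path to $n$ from the entry of $L_0$ in its half, with both ends included. Then $D\le2\sum_k1/w_k$. Put $h=2D-T$ on the poor half and $h=-(2D-T)$ on the rich half. Whenever $i$ pays $j$, including across the central link, we have $h(j)-h(i)=T(i)+T(j)$. With $T=h=0$ outside the layers, the plan is feasible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
(i) The function $\varphi_K(n)=(1-S(n)/K)_+$ has finite support, and it tends to $1$ pointwise as $K\to\infty$. The sum in \eqref{crit} is $V_{\varphi_K}(y)-V_{\varphi_K}(x)$. The relation is reflexive, and it is transitive because $\liminf$ is superadditive. A positive lower limit gives $y\succ x$. The axioms AN and SP follow from $\varphi_K\to1$.

Let $x\to_\alpha y$ with $\alpha\in\Pi_r$. If a pair $i<j$ satisfies $j-i\le r(i)$, then
\[
0\le S(j)-S(i)\le\frac{j-i}{r(i)^2}\le\frac1{r(i)}.
\]
Also $\varphi_K(i)=\varphi_K(j)=0$ if $S(i)\ge K$. By Lemma \ref{L1}, any collection of such pairs of $\alpha$ contributes at least
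\[
-\frac1{K^2}\sum_{i:\,S(i)<K}\frac1{r(i)^2}\ \ge\ -\frac{K+1}{K^2},
\]
which tends to $0$. Set aside a nonempty finite subset of $\alpha$ containing every pair with $j-i>r(i)$. By Lemma \ref{L1}, its contribution converges to a positive number. The lower limit in \eqref{crit} is therefore positive, and $y\succ x$. Szpilrajn's lemma provides the SWO.

(ii) We partition $\N$ into consecutive intervals $L_k=[n_k,n_{k+1})$. Start with $n_0=1$ and $w_0=2$. Given $n_k$ and $w_k$, declare $k$ branching if and only if $r(n_k)\ge12w_k$. This determines $w_{k+1}$ and $|L_k|$, and hence $n_{k+1}$.

We check that $\sum1/w_k<\infty$. At branching indices the $w_k$ are distinct powers of two, so these indices contribute at most $1$. If $k\ge1$ is not branching, then $r(n)<12w_k$ on $L_{k-1}$, and $|L_{k-1}|\ge w_k/2$. Therefore
\[
\frac1{w_k}\le288\sum_{n\in L_{k-1}}\frac1{r(n)^2},
\]
and the right side is summable over $k$. Lemmas \ref{L4} and \ref{L2} now give a cycle of three rounds, each with domain $\N$.

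It remains to check the reach. Since $r(n)\to\infty$, there is a first branching index $k_0$. By induction, $r(n_k)\ge6w_k$ for all $k\ge k_0$. A pair $i<j$ with $i\in L_k$ and $k\ge k_0$ satisfies
\[
j-i<|L_k|+|L_{k+1}|\le2w_k+2w_{k+1}\le6w_k\le r(i).
\]
So the three pairings belong to $\Pi_r$. Under $r$-WPD, transitivity would give $x\succ x$, which is impossible.
\end{proof}

The finitely many exceptional pairs allowed in $\Pi_r$ are not the cause of the cycle. If the construction starts at an $n_0$ with $r(n_0)\ge24$, then every pair obeys the bound, and the three domains are cofinite.

The same tools apply to a growing population, where even transfers between neighbouring cohorts can be inconsistent. In the next statement the coordinates are individuals.

\begin{corollary}\label{C1}
Let $Y$ be as in Theorem \ref{T1}. Partition $\N$ into nonempty finite cohorts $C_1,C_2,\dots$ with nondecreasing sizes $P_t$. Let $\A$ consist of the pairings whose partners belong to the same cohort or to consecutive cohorts. If $\sum_t1/P_t=\infty$, then some SWO satisfies $\A$-GPD, AN and SP. Otherwise no SWR satisfies $\A$-GPD.
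\end{corollary}

\begin{proof}
Suppose the series diverges, and let $\varphi_K=(1-K^{-1}\sum_{s\le t}1/P_s)_+$ on $C_t$. A union of $m$ pairings in $\A$ has at most $mP_t$ edges between $C_{t-1}$ and $C_t$. Each contributes at most $(KP_t)^{-2}$ to $\E(\varphi_K)$, and nothing if $\sum_{s<t}1/P_s\ge K$. Hence $\E(\varphi_K)\le m(K+1)/K^2\to0$. Since $\varphi_K\to1$ pointwise, the graph is recurrent, and Theorem \ref{T1} applies.

Suppose the series converges, and choose $t$ with $P_t\ge4$. Let $w_0=2$, and declare $k$ branching if and only if $4w_k\le P_{t+k}$. Then $2w_k\le P_{t+k}$ for all $k$, and $\sum_k1/w_k\le1+4\sum_s1/P_s<\infty$. Choose layers $L_k\subset C_{t+k}$. Lemmas \ref{L4} and \ref{L2} give a cycle of three rounds in $\A$.
\end{proof}

\subsection{The extended Gini index}

Now let $Y=[0,1]$, and put
\[
\bar x_n=\frac1n\sum_{i\le n}x_i,\qquad G_n(x)=\frac1{n^2}\sum_{i,j\le n}|x_i-x_j|.
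\]
The extended Gini index of \citet{dlb} is $-\liminf_nG_n(x)$.\footnote{They take the lower limit along the multiples of the step. This gives the same number, since $|G_{n+1}-G_n|=O(1/n)$.} Their Proposition 2 announces that no anonymous SWF on this domain satisfies the fixed-step asymptotic principle. We therefore use $r$-MPD, which disregards redistributions of vanishing mean size.

\begin{theorem}\label{T3}
Let $Y=[0,1]$, and let $r:\N\to\N$ be nondecreasing.
\begin{enumerate}[(i)]
\item Suppose $\liminf_nr(n)/n=0$, and choose $n_1<n_2<\cdots$ with $r(n_k)/n_k\to0$. Then
\[
W(x)=-\liminf_kG_{n_k}(x)\qquad\text{and}\qquad
W^*(x)=\liminf_k\Big(\bar x_{n_k}-\tfrac12G_{n_k}(x)\Big)
\]
satisfy $r$-MPD and AN, and $W^*$ also satisfies M. In particular, the extended Gini index satisfies $r$-MPD whenever $r(n)/n\to0$.
\item If $\liminf_nr(n)/n>0$, then no SWR satisfies $r$-MPD.
\end{enumerate}
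\end{theorem}

The function $W^*$ is a long-run version of the Gini welfare function of \citet{sen}. We need a lower bound for the effect of transfers on $G_n$ that does not depend on the spacing of the utility levels.

\begin{lemma}\label{L5}
Let $z\in[0,1]^n$ result from $x\in[0,1]^n$ by Pigou-Dalton transfers within disjoint pairs, and let $\eta=\frac1n\sum_i|x_i-z_i|$. Then $G_n(x)-G_n(z)\ge\eta^4/2$.
\end{lemma}

\begin{proof}
Let $F$ and $H$ be the empirical distribution functions of $x$ and $z$, and put $C=n^{-2}\sum_{i,j}|x_i-z_j|$. With all integrals taken over $[0,1]$,
\[
G_n(x)=2\int F(1-F),\qquad G_n(z)=2\int H(1-H),\qquad C=\int\big(F(1-H)+H(1-F)\big).
\]
These formulas give the standard energy-distance identity $2C-G_n(x)-G_n(z)=2\int(F-H)^2$. Each function $t\mapsto|x_i-t|$ is convex, so the transfers do not raise its sum over the coordinates. Hence $C\le G_n(x)$, and
\[
G_n(x)-G_n(z)\ge2\int(F-H)^2.
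\]
A transfer from $(b-\e,c+\e)$ to $(b,c)$, with $b<c$, lowers the sum of squares by $2\e(c-b)+2\e^2\ge2\e^2$. Therefore
\[
\eta^2\le\frac1n\sum_i(x_i-z_i)^2\le\frac1n\sum_i(x_i^2-z_i^2)
=\int2t\,\big(H(t)-F(t)\big)\,dt\le2\Big(\int(F-H)^2\Big)^{1/2}.
\]
The last two displays give the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) An interchange of two coordinates leaves $\bar x_n$ and $G_n(x)$ unchanged for large $n$, which gives AN. The function $W^*$ is monotone because
\[
\bar x_n-\tfrac12G_n(x)=\frac1{n^2}\sum_{i,j\le n}\min\{x_i,x_j\}.
\]

Let $x\to_\alpha y$ with $\alpha\in\Pi_r$, and suppose $\eta:=\liminf_n\frac1n\sum_{i\le n}|y_i-x_i|>0$. For large $n$, every pair $i\le n<j$ of $\alpha$ has $j\le n+r(n)$, so there are at most $r(n)$ such pairs. Let $z\in[0,1]^n$ result from $(x_1,\dots,x_n)$ by making only the transfers inside $\{1,\dots,n\}$. Then $z$ has mean $\bar x_n$, and it differs from $(y_1,\dots,y_n)$ in at most $r(n)$ places. Thus
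\[
|G_n(y)-G_n(z)|\le\frac{2r(n)}n,\qquad|\bar y_n-\bar x_n|\le\frac{r(n)}n,
\]
and
\[
\frac1n\sum_{i\le n}|x_i-z_i|\ge\frac1n\sum_{i\le n}|x_i-y_i|-\frac{r(n)}n.
\]
Taking $n=n_k$ and using Lemma \ref{L5}, we get
\[
\liminf_k\big(G_{n_k}(x)-G_{n_k}(y)\big)\ge\frac{\eta^4}2
\qquad\text{and}\qquad\bar y_{n_k}-\bar x_{n_k}\to0.
\]
Hence $W(y)\ge W(x)+\eta^4/2$ and $W^*(y)\ge W^*(x)+\eta^4/4$.

(ii) There is $c>0$ with $r(n)\ge cn$ for all $n$. Choose $\lambda$ with $1<\lambda<1+c$, and $q\in\N$ with $2^{1/q}<\lambda$. The sequence $w_k=2^{1+\lfloor k/q\rfloor}$ satisfies \eqref{widths}, and its layers satisfy
\[
Z:=\sum_k|L_k|\lambda^{-k}<\infty.
\]
Take disjoint copies $s=1,2,\dots$ of the layers and of the plan in Lemma \ref{L4}. We place all their members in $\N$ as follows.

Give each member of layer $k$ in copy $s$ the key $s\lambda^k$. By dominated convergence, the number of members with key at most $t$ is
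\[
\sum_k|L_k|\,\lfloor t\lambda^{-k}\rfloor=(Z+o(1))\,t\qquad(t\to\infty).
\]
List all members in nondecreasing order of their keys, and let the $n$-th one be generation $n$. Comparing the counts at $t-1$ and $t$ shows that a member with key $t$ becomes generation $(Z+o(1))t$.

The copies together form a feasible plan with three pairings, since $T$ and $h$ have the same bounds on every copy. The keys of two partners have ratio at most $\lambda$. Hence all but finitely many pairs $i<j$ satisfy $j\le(1+c)i$, and the three pairings belong to $\Pi_r$.

Lemma \ref{L2} gives a cycle of three rounds. The copies of $L_0$ occupy a set of generations of density $2/Z$, and each of these generations gains or loses at least $\kappa/4$ in every round. So $r$-MPD would rank all three rounds as strict improvements, contradicting transitivity.
\end{proof}

By Remark \ref{R1}, part (i) with $r(n)=\lceil\sqrt n\rceil$ and $n_k=k$ contains Proposition 1 of \citet{dlb}. Taking larger $r$ shows that their fixed step can be replaced by any sublinear reach.

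\section{Conclusions}\label{s5}

On a utility domain that is bounded below and contains an interval, infinitely many simultaneous transfers can be respected together with anonymity and strong Pareto. For a hereditary class of pairings, recurrence is exactly what is required. For a nondecreasing reach $r$, the condition is $\sum r(n)^{-2}=\infty$. On $[0,1]$, if only transfers of positive mean size must be respected, the transfer principle is consistent exactly when $\liminf r(n)/n=0$, and a Gini index then provides a social welfare function.

Two questions remain open. We do not know whether monotonicity can be dropped from Theorem \ref{T1}(iii) for every hereditary class, as it can in Theorem \ref{T2} and Corollary \ref{C1}. Also, our positive results pass to all subdomains, but our cycles use an interval in $Y$, so the thresholds may be different for thinner domains.

\end{document}
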